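# Tight Bounds on the Provenance of Tree Queries on Probabilistic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of a tree-shaped query on a tree-shaped probabilistic graph is hard to approximate in combined complexity, and the known lower bounds on DNNF provenance circuits are almost exponential. We ask how much a tree-like instance still helps in this setting. Fix the signature, and let $n$ be the total number of edges of the query and the instance. We show that the worst-case DNNF size of the provenance of a polytree query on an instance of treewidth at most $w$, for $1\le w\le n$, is $2^{\Theta(n\log(w\log n)/\log n)}$. On polytrees, and also on planar graphs, it is $2^{\Theta(n\log\log n/\log n)}$. On downward trees with at least two labels, it is $2^{\Theta(n/\log n)}$.

This settles the worst-case size for every query-instance class pair shown inapproximable by Amarilli, van Bremen, Gaspard and Meel, and rules out the strongly exponential bounds that they left open for tree instances. Our upper bounds are constructive and give multiplicative approximation algorithms with the same exponents. By contrast, deterministic DNNFs, which support exact evaluation, can require size $2^{\Omega(n)}$ already for unlabelled two-way path queries on polytrees. All of our bounds are unconditional.

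## 1. Introduction

A *probabilistic graph* is a directed graph whose edges are present independently, each with a given probability. Evaluating a query graph $G$ on such an instance $H$ means computing the probability that $G$ has a homomorphism to the random subgraph. The *intensional* approach first writes this event as a Boolean circuit, called the *provenance*. A deterministic DNNF circuit then gives the exact probability, and a DNNF circuit suffices for a multiplicative approximation [MdC26].

For a fixed query, instances of bounded treewidth have deterministic DNNF provenance of linear size [ABS16]. Matters change when the query is part of the input. Even if both graphs are trees, evaluation is #P-hard [AMS17]. Amarilli, van Bremen, Gaspard and Meel [AvBGM25] showed that it has no FPRAS unless $\mathsf{RP}=\mathsf{NP}$. Over a fixed signature, they also proved DNNF lower bounds of $2^{\Omega(n)}$ on arbitrary instances, where $n=\|G\|+\|H\|$ counts edges. On tree instances their proofs give $2^{\Omega(n/\log n)}$, and they left a strongly exponential bound to future work.

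These results suggest that the structure of the instance no longer matters: we know of no earlier upper bound for these cases below the trivial $2^{O(n)}$. In this paper we ask: *how does provenance size depend on the width of the instance, when the query may be as large as the instance?*

**Main Results.** We answer this question for tree-shaped queries.

**Result 1.1** (Theorems 3.1 and 4.1). *Fix any signature. For $1\le w\le n$, the worst-case DNNF size of the provenance of a polytree query on an instance of treewidth at most $w$ is*
$$2^{\Theta\left(n\,\frac{\log w+\log\log n}{\log n}\right)}.$$
*On planar instances it is $2^{\Theta(n\log\log n/\log n)}$. The lower bounds hold for unlabelled two-way path queries.*

Thus the worst case is subexponential exactly when $w=n^{o(1)}$. Planar instances behave like trees, although their treewidth can be of order $\sqrt n$.

The exponent has the following meaning. A query needs about $\log n$ edges to name a place in the instance. Between two such places, a match can remember *where* it crosses a separator, which is worth $\log w$ bits, and *when* it does so, which is worth $\log\log n$ bits. The second kind of memory is of no use on downward trees, and this leads to three different rates.

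**Result 1.2** (Corollary 6.1). *Over a fixed signature, the worst-case DNNF sizes are as in Table 1 for all class pairs shown inapproximable in [AvBGM25].*

| Queries ↓ Instances → | DWT | PT | DAG | All |
|---|---|---|---|---|
| labelled 1WP | – | – | – | $n$ |
| labelled DWT | $n/\log n$ | $n/\log n$ | $n$ | $n$ |
| labelled 2WP, PT | $n/\log n$ | $n\log\log n/\log n$ | $n$ | $n$ |
| unlabelled 2WP, PT | – | $n\log\log n/\log n$ | $n$ | $n$ |

*Table 1. An entry $f(n)$ means size $2^{\Theta(f(n))}$. A dash marks a pair that has an FPRAS. The classes are defined in Section 2. The $n/\log n$ lower bounds and the labelled entries of the last column are from [AvBGM25].*

**Consequences.** Our circuits give approximation algorithms for cases where an FPRAS is conditionally impossible.

**Result 1.3** (Corollary 6.2). *Over a fixed signature, the probability of a polytree query on a planar or bounded-treewidth instance has a randomized $(1\pm\epsilon)$-approximation in time $2^{O(n\log\log n/\log n)}$, times a polynomial in the input length and $1/\epsilon$.*

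This saving depends on nondeterminism.

**Result 1.4** (Theorem 5.1). *There are unlabelled two-way path queries and polytree instances whose provenance requires deterministic DNNFs of size $2^{\Omega(n)}$.*

So, on polytrees, the intensional approach is subexponential for approximate evaluation, while exact evaluation through deterministic DNNFs is strongly exponential. We also show that the saving disappears for queries of treewidth two (Proposition 6.3).

Our proofs draw on several earlier ideas. Gaining a factor $\log n$ by grouping small subgraphs into isomorphism types is the idea behind the subgraph embedding algorithms of Bodlaender, Nederlof and van der Zanden [BNZ16]. The planar case uses Baker's layering [Bak94]. The lower bounds use the exchange of proof trees [JS82, BCMS16], and Result 1.4 uses discrepancy, which was applied to deterministic DNNFs in [dCM20].

Two recent preprints also prove lower bounds on deterministic DNNFs. The first treats fixed non-hierarchical self-join-free queries [Lin26], which requires instances of unbounded treewidth. The second treats negation and includes a multi-partition lifting lemma [Neg26]. Our proof of Result 1.4 is likewise a lifting argument; its point is that the hard function is realized by a path on a tree with only linear overhead.

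**Paper Structure.** Section 2 gives the background. Section 3 proves the upper bounds, Section 4 the matching lower bounds, and Section 5 the bound on deterministic circuits. Section 6 derives the consequences, and Section 7 concludes.

## 2. Preliminaries

**Graphs and Graph Classes.** Graphs are directed, and each edge carries one label from a finite *signature* $\sigma$. The setting is *unlabelled* if $|\sigma|=1$ and *labelled* otherwise. The signature is fixed throughout, and hidden constants may depend on it. We write $\|G\|$ for the number of edges, and assume that there are no isolated vertices. Treewidth and planarity refer to the underlying undirected graph.

A *polytree* (PT) is an oriented tree, and a *two-way path* (2WP) is an oriented path. A *downward tree* (DWT) has all edges directed away from its root, and a *one-way path* (1WP) is a directed path. DAG and All denote the acyclic graphs and all graphs.

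**Boolean Provenance.** A *match* of $G$ in $H$ is a label-preserving homomorphism. The *provenance* $\mathsf{Prov}^G_H$ is the Boolean function on the edges of $H$ that is true when the edges set to $1$ contain a match of $G$. It *represents* a function $f$ if $f$ is obtained by fixing some edges to $1$ and renaming the others. Worst-case sizes are taken over all pairs with $\|G\|+\|H\|\le n$, for sufficiently large $n$.

**Circuits.** A *DNNF* is a circuit of $\wedge$-gates and $\vee$-gates over literals in which the inputs of each $\wedge$-gate mention disjoint sets of variables [DM02]. It is *deterministic*, or a *d-DNNF*, if the inputs of each $\vee$-gate are mutually exclusive. Both classes are closed under fixing variables, so a lower bound for $f$ applies to any provenance that represents $f$.

Write $\mathrm{var}(g)$ for the variables below a gate $g$. In lower bounds we assume that there are no constants, that $\wedge$-gates are binary, that the output mentions all variables, and that all inputs of an $\vee$-gate mention the same variables. This standard normalization preserves determinism and costs a factor polynomial in the number of variables.

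A *proof tree* of a satisfying valuation starts at the output and keeps both inputs of each $\wedge$-gate and one true input of each $\vee$-gate. In a d-DNNF it is unique. Replacing one subtree by another gives the *exchange property*: if $\nu$ and $\nu'$ have proof trees through $g$, then so does the valuation that agrees with $\nu$ on $\mathrm{var}(g)$ and with $\nu'$ elsewhere.

**Known Results.** We use four facts.

**Fact 2.1** (see [Fri08]). *There is $\gamma>0$ such that, for all large even $N$, there are perfect matchings $M_1,M_2,M_3$ on $[N]$ with the following property: every $J\subseteq[N]$ is left by at least $\gamma|J|(N-|J|)/N$ of their edges, counted with multiplicity.*

**Fact 2.2** ([ACMS20, Corollary 8.5], [GM09]). *Monotone 2-CNFs with $m$ clauses whose graphs have bounded degree and treewidth $\Omega(m)$ require DNNFs of size $2^{\Omega(m)}$. Bounded-degree expanders have linear treewidth.*

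For a downward tree $T$, let $[T]$ be the 2WP that follows a depth-first traversal of $T$, crossing each edge once forwards and once backwards.

**Fact 2.3** ([AvBGM25, proof of Lemma 3.8]). *In a disjoint union of downward trees, $[T]$ has a match from $u$ to $v$ iff $u=v$ and $T$ has a match with its root at $u$.*

**Fact 2.4** ([AvBGM25, Lemma 4.5 and its proof]). *There are unlabelled oriented paths $p_a$, for $a\in\sigma$, such that replacing every $a$-edge of $G$ and $H$ by a copy of $p_a$ gives graphs $G'$ and $H'$ for which $\mathsf{Prov}^{G'}_{H'}$ represents $\mathsf{Prov}^G_H$. Both endpoints of each $p_a$ are sources, so $H'$ is a DAG.*

## 3. DNNF Upper Bounds

In this section, let $K=\lceil\log n\rceil$ and $\ell=\lfloor c\log n\rfloor$. Up to isomorphism, there are $2^{O(\ell)}$ polytrees over $\sigma$ with at most $\ell$ edges and two distinguished vertices, possibly equal. We choose the constant $c>0$ so that there are at most $n^{1/4}$ of these *small trees*.

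**PT on Tree-Like and Planar Instances.** Our main upper bound is the following.

**Theorem 3.1.** *Fix a signature. Given a polytree $G$ and an instance $H$ of treewidth at most $w$, where $w\ge1$, we can construct a DNNF for $\mathsf{Prov}^G_H$ in time $2^{O(n\log(w\log n)/\log n)}$. If $H$ is planar, we can do so in time $2^{O(n\log\log n/\log n)}$. In both cases the circuit is a disjunction of d-DNNFs.*

We first split the instance into parts that are small enough for brute force. An *$s$-division* of $H$ consists of a set $S$ of at most $s$ vertices and a partition of the edges into $F,P_1,\dots,P_k$, such that:

- $k\le 2K+1$, and each of $F,P_1,\dots,P_k$ has at most $3n/K$ edges;
- every undirected walk with at most $2K^2$ edges and no internal vertex in $S$ meets at most one $P_i$.

**Lemma 3.2.** *From a tree decomposition of width $w$, we can compute a $2K(w+1)$-division in polynomial time. For a planar graph, we can compute an $O(K^4)$-division in polynomial time.*

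*Proof.* We prove the first statement for graphs with up to $2n$ edges. Root the decomposition and duplicate bags so that each node has at most two children and each edge is assigned to its own node, whose bag contains its endpoints. Repeatedly cut off a lowest subtree with at least $n/K$ assigned edges. Such a subtree has fewer than $2n/K+1$ of them. These subtrees and the remainder define the $P_i$.

Let $F=\emptyset$, and let $S$ be the union of the bags at the roots of the subtrees cut off. A vertex incident to two different parts lies in $S$, so we have a division.

Now let $H$ be planar. Run a breadth-first search in each component, and define the level of an edge as the smaller depth of its endpoints. Group the levels into *bands* of $2K^2$ consecutive levels. For some residue modulo $K$, the bands whose index has that residue contain at most $n/K$ edges. These edges form $F$.

A *strip* is a maximal run of other bands, together with the adjacent bands of $F$. An edge outside $F$ lies in one strip, and an edge of $F$ in at most two. A strip spans $O(K^3)$ consecutive layers, so it has a tree decomposition of width $O(K^3)$, computable in polynomial time [Bak94, Epp00].

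Apply the first construction to the disjoint union of the strips. Project its separator and parts to $H$, and remove $F$ from the parts. A walk with at most $2K^2$ edges that uses an edge outside $F$ stays in the strip of that edge, so the second condition holds. ∎

*Proof of Theorem 3.1.* If $w\ge n^{1/5}$, the first bound is met by listing all satisfying valuations. Otherwise, we find a decomposition of width $O(w)$ in time $2^{O(w)}\mathrm{poly}(n)$ [RS95]. In both cases of the theorem we may thus assume that Lemma 3.2 gives an $s$-division with $s\le n^{1/4}$. It suffices to achieve time $2^{O(n\log(sK)/\log n)}$.

*Preparing the query.* Root $G$ arbitrarily. Repeatedly select a lowest vertex whose remaining subtree has at least $\ell$ vertices, and remove that subtree. To the selected vertices add the root and one other vertex, and close the set under least common ancestors. This gives a set $X$ of size $O(n/\log n)$ such that every component of $G-X$ has fewer than $\ell$ vertices.

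A *link* is the path from a vertex of $X$ to its nearest proper ancestor in $X$. There are $|X|-1$ links, and they are internally disjoint. Their union is the *skeleton*.

Also choose a residue modulo $K^2$ that occurs least often among the depths of vertices. Let $D$ consist of the root and the vertices with that residue. Then $|D|=O(n/K^2)$.

Let $Y$ be a set of skeleton vertices with at most two on each link. We cut $G$ into subtrees, called *pieces*, as follows. At each vertex of $Y$ we separate all incident edges, and at each vertex of $D$ we separate the parent edge from the child edges. Different pieces share only vertices of $Y\cup D$, and every path within a piece has at most $2K^2$ edges.

A piece is *pendant* if its top vertex is in $Y$ and its top edge is outside the skeleton. There are at most $|D|+2|X|$ other pieces.

*The circuit.* A *certificate* consists of:

1. a set $Z$ of edges of $H$, at most $\ell n^{3/4}$ of which are outside $F$;
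2. a set $Y$ as above;
3. a map $g\colon Y\cup D\to V(H)$ with $g(Y)\subseteq S$;
4. an index in $[k]$ for each piece, where pendant pieces have index $1$.

The numbers of choices are respectively at most $2^{O(n/\log n)}$, $2^{O(n\log\log n/\log n)}$, $s^{2|X|}(2n)^{|D|}$ and $k^{|D|+2|X|}$. Their product is $2^{O(n\log(sK)/\log n)}$.

Given a certificate, let $f_i$ be the following function of the variables $P_i\setminus Z$: every piece of index $i$ has a match that agrees with $g$ and uses only edges of $Z$ and present edges of $P_i$. We can evaluate $f_i$ in polynomial time because pieces are trees. It has at most $3n/K$ variables, so we can afford to write it as the disjunction of its satisfying valuations. Then
$$\bigwedge_{e\in Z}e\ \wedge\ \bigwedge_{i\le k}f_i$$
is a d-DNNF. Our circuit is the disjunction of these d-DNNFs over all certificates.

If one of them is true, the matches of the pieces agree on $Y\cup D$ and combine into a match of $G$. It remains to show the converse.

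**Claim 3.3.** *If $h$ is a match of $G$ in a subgraph $H'$ of $H$, then $H'$ satisfies the d-DNNF of some certificate.*

*Proof.* For each small tree and each pair of vertices of $S$, choose a match in $H'$ that sends the distinguished vertices to this pair, if there is one. Let $R$ be the set of edges used by the chosen matches. Then $|R|\le \ell s^2n^{1/4}\le\ell n^{3/4}$. Put $Z=R\cup(F\cap E(H'))$.

On each link that has vertices mapped to $S$, take the first and the last such vertex. These vertices form $Y$. Consider the following subtrees of $G$:

- (a) for each link with two distinct vertices $a,b\in Y$, the path from $a$ to $b$ together with everything hanging from its internal vertices;
- (b) for each edge outside the skeleton whose upper endpoint $x$ is mapped to $S$, this edge together with everything below it.

Any two of these subtrees are nested or edge-disjoint, and we keep the maximal ones. Each has at most $\ell$ edges, by the choice of $X$. Each meets the rest of $G$ only in $a,b$, or only in $x$, and these vertices are mapped to $S$. We can therefore remap all of them into $R$ without moving these vertices.

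Let $g$ be the restriction of the new match to $Y\cup D$. No vertex of $Y$ has moved, so $g(Y)\subseteq S$. Pendant pieces have been remapped entirely.

Now take two edges $e,e'$ of one piece that have not been remapped, and consider the path that begins with $e$ and ends with $e'$. Suppose that it has an internal vertex $z$ with $h(z)\in S$. Note that $z\notin Y$.

If $z$ is on the skeleton, then it lies strictly between the two vertices of $Y$ on a link. The whole piece is then inside a subtree of type (a). If $z$ is not on the skeleton, then $e$ or $e'$ lies below $z$, inside a subtree of type (b). Both cases contradict the choice of $e$ and $e'$.

So $h$ maps the path to a walk with at most $2K^2$ edges and no internal vertex in $S$. Hence $h(e)$ and $h(e')$ do not lie in two different parts $P_i$. The new match thus sends each piece into $Z\cup P_i$ for a single $i$, which we take as its index. ∎

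This completes the proof of Theorem 3.1. ∎

**PT on DWT, and DWT on PT.** If one of the two trees is downward, the factor $\log\log n$ can be removed.

**Proposition 3.4.** *Fix a signature. Given polytrees $G$ and $H$, at least one of which is a downward tree, we can construct in time $2^{O(n/\log n)}$ a disjunction of d-DNNFs for $\mathsf{Prov}^G_H$.*

*Proof.* If $H$ is downward, two edges of $G$ with the same target must have the same image. We merge them if their labels agree, and otherwise the provenance is false. Repeating this makes $G$ downward.

Next, take the disjunction over all images $v$ of the root of $G$. The part of $H$ reachable from $v$ is a downward tree. So we may assume that both trees are downward and that matches preserve depth.

A *branch at depth $d$* is an edge of $G$ leaving depth $d$, together with everything below it. Branches at the same depth are edge-disjoint. Hence they have at most $n/\ell+n^{1/4}=O(n/\log n)$ isomorphism types.

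For a vertex $u$ of $H$ at depth $d$, let the *state* of $(u,i)$ be the set of depth-$d$ types that match at $u$ through one of its first $i$ child edges. This state is determined by the state of $(u,i-1)$, the presence of the $i$-th child edge, and the final state of that child. These three depend on disjoint sets of variables.

We create one gate for each $(u,i)$ and each state, as the disjunction over all triples that produce this state. We accept if the final state of the root contains every depth-$0$ type. This is a d-DNNF of size $2^{O(n/\log n)}$. ∎

## 4. DNNF Lower Bounds

We now show that Theorem 3.1 is tight.

**Theorem 4.1.** *For all large $n$ and all $1\le w\le n$, there are an unlabelled 2WP $G$ and an unlabelled DAG $H$ of treewidth at most $w$, with $\|G\|+\|H\|\le n$, such that every DNNF for $\mathsf{Prov}^G_H$ has size $2^{\Omega(n\log(w\log n)/\log n)}$. For $w=1$, the instance is a polytree.*

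The proof uses two constructions that we will need again in Section 5.

**From Tree-Partitions to Polytrees.** A *tree-partition of width $k$* divides the vertices of a graph into nonempty bags of size at most $k$. The bags are indexed by the nodes of a tree, and every edge lies within a bag or between adjacent bags.

**Lemma 4.2.** *Fix $k$ and a signature. For every 2WP $G$ and every instance $H$ with a tree-partition of width $k$, there are an unlabelled 2WP $G'$ and an unlabelled polytree $H'$, of total size $O(\|G\|+\|H\|)$, such that $\mathsf{Prov}^{G'}_{H'}$ represents $\mathsf{Prov}^G_H$.*

*Proof.* First, split each vertex $u$ into $u^-$ and $u^+$, both in the bag of $u$. Replace each edge $(u,v)$ by $(u^-,v^+)$, and add fixed edges $(v^+,v^-)$ with a new label $\#$. In $G$, replace each $a$-edge by an $a$-edge followed by a $\#$-edge. We may therefore assume that no vertex is both the source and the target of edges with the same label.

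Colour the vertices with $4k$ colours so that distinct vertices in equal or adjacent bags have distinct colours. The *class* of an edge consists of its label and the colours of its source and target. There are constantly many classes.

We build an undirected tree $U$ whose vertices carry sets of *marks*. Take the tree of bags and subdivide each edge once. For each vertex $u$ in a bag $t$, attach a path $t-\hat u-u$. We call the leaves $u$ *homes*.

Let $e=(u,v)$ be an edge of class $\delta$ from a bag $t$ to a bag $t'$. Let $z_e$ be the vertex subdividing $tt'$, or $z_e=t$ if $t=t'$. Put the marks $\delta_1,\dots,\delta_5$ on
$$\hat u,\quad t,\quad z_e,\quad t',\quad \hat v,$$
respectively. By the colouring, $e$ is the only edge that puts $\delta_3$ on $z_e$. We regard this mark as present exactly when $e$ is present. All other marks are permanent.

Finally, put $\delta_1,\dots,\delta_6$ on every home, for every class $\delta$. For each label $a$, mark the sources of $a$-edges with $a_{\rm s}$ and their targets with $a_{\rm t}$.

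A *lazy walk* in $U$ either stays in place or moves to a neighbour at each step.

**Claim 4.3.** *A lazy walk can start at a home $u$, see $\delta_1,\dots,\delta_6$ in its next six steps, and end at $v$, iff $v=u$ or $(u,v)$ is a present edge of class $\delta$.*

*Proof.* The walk can stay at $u$ or follow the marks of a present edge, which proves one direction.

Conversely, $v$ is a home because it carries $\delta_6$. Suppose that $v\ne u$, and let $t,t'$ be the bags of $u,v$. The walk must move from $\hat u$ to $t$, and from $t'$ to $\hat v$. Among the marks $\delta_i$, hatted vertices carry only $\delta_1,\delta_5$, and bags carry only $\delta_2,\delta_3,\delta_4$. So the walk is $u,\hat u,t,z,t',\hat v,v$ for some $z$.

The marks on $\hat u$ and $\hat v$ show that $u$ and $v$ have the source and target colours of $\delta$. The vertex $z$ is not a home, so $z=z_e$ for a present edge $e$ of class $\delta$. Then $u$, $v$ and the endpoints of $e$ all lie in one bag or in two adjacent bags. The colouring gives $e=(u,v)$. ∎

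For a label $a$, form the following sequence of marks: $a_{\rm s}$, then $\delta_1,\dots,\delta_6$ for each class $\delta$ with label $a$, then $a_{\rm t}$. By the claim, a lazy walk that sees this sequence goes from a source of $a$-edges to a target of $a$-edges along present $a$-edges. No vertex is both, so it follows exactly one edge. Conversely, every present $a$-edge gives such a walk.

To obtain a polytree, replace each edge $\{x,y\}$ of $U$ by $x\xrightarrow{Z}\cdot\xleftarrow{Z}y$, with a new label $Z$. Replace each mark $\mu$ on $x$ by a $\mu$-edge from $x$ to a new leaf. The path $\xrightarrow{Z}\xleftarrow{Z}$ now performs one lazy step, and $\xrightarrow{\mu}\xleftarrow{\mu}$ tests for $\mu$ without moving.

Replace each $a$-edge of $G$ by the tests for its sequence of marks, separated by lazy steps. This gives a 2WP and a polytree of linear size over a constant signature. We conclude by Fact 2.4. ∎

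**Switchboards.** Suppose that we have a set of vertices called *heads*, a constant number of *channels*, and *signals* $0,\dots,q-1$, where $q\ge2$. For each head $u$ and channel $c$, we are given sets of signals $\mathrm{Out}_c(u)$ and $\mathrm{In}_c(u)$ of bounded size. There is always a channel $0$, on which all these sets are $\{0\}$.

A *switchboard* is a graph containing the heads, together with a 1WP $W_c$ for each channel, such that for all heads $u,u'$:
$$W_c\text{ has a match from }u\text{ to }u'\iff \mathrm{Out}_c(u)\cap\mathrm{In}_c(u')\neq\emptyset .$$
We use two switchboards. In both, the edges are labelled by channels.

- The *hub switchboard* has a vertex $(c,\alpha)$ for each channel and signal. It has a $c$-edge from $u$ to $(c,\alpha)$ if $\alpha\in\mathrm{Out}_c(u)$, and from $(c,\alpha)$ to $u$ if $\alpha\in\mathrm{In}_c(u)$. The path $W_c$ consists of two $c$-edges.
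- The *delay switchboard* has one central vertex $\rho$. It has a directed $c$-path of length $q+\alpha$ from $u$ to $\rho$ for each $\alpha\in\mathrm{Out}_c(u)$, and one of length $2q-\alpha$ from $\rho$ to $u$ for each $\alpha\in\mathrm{In}_c(u)$. The path $W_c$ consists of $3q$ edges labelled $c$.

The first is clearly correct. In the second, a directed walk between heads consists of an even number of these paths, each of length at least $q$. If the walk has length $3q$, it thus consists of two paths, and they have the same signal.

The delay switchboard has $O(q)$ edges per head. It also has a tree-partition of bounded width. Join $\{\rho\}$ to each $\{u\}$ through $q-1$ bags, and distribute the internal vertices of each path over these bags in order, one to three per bag.

We will attach to each head a downward tree, its *memory*, whose labels are not channels. This keeps the width of the tree-partition bounded. Let $T$ and $T'$ be downward trees over the memory labels that can only match at heads. A *check* is a 2WP of one of two forms, whose meaning follows from Fact 2.3:

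- $[T]$ holds iff $T$ matches at some head;
- $[T]\,W_c\,[T']$ holds iff $T$ and $T'$ match at heads $u$ and $u'$ with $\mathrm{Out}_c(u)\cap\mathrm{In}_c(u')\ne\emptyset$.

Concatenating checks with copies of $W_0$ in between gives a 2WP that expresses their conjunction.

**The Hard Instances.** Each head will have fixed signals, and its memory will store the name of a vertex of an expander.

*Proof of Theorem 4.1.* Let $N$ be even, let $2\le q\le N^{1/3}$, and take $M_1,M_2,M_3$ from Fact 2.1. Call a map $\theta\colon[N]\to\{0,\dots,q-1\}^3$ *consistent* if $\theta(i)_c=\theta(j)_c$ whenever $ij\in M_c$. Such a map is a choice of one signal for each matching edge, so there are $q^{3N/2}$ of them.

There are at most $\binom{N+q^3-1}{N}\le4^N$ multisets of $N$ triples. Hence we can fix a map $\tau$ that has at least $q^{3N/2}/4^N$ distinct consistent rearrangements. Take heads $u_1,\dots,u_N$, and set $\mathrm{Out}_c(u_t)=\mathrm{In}_c(u_t)=\{\tau(t)_c\}$ for $c=1,2,3$.

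Let $\lambda=\lceil144\ln N\rceil$. Choose words $C_1,\dots,C_N\in[4]^\lambda$ such that any two agree in fewer than $\lambda/3$ positions. Random words have this property with positive probability: by Hoeffding's inequality, each pair fails with probability at most $e^{-\lambda/72}\le N^{-2}$.

The memory of $u_t$ consists of:

- a directed path of $\lambda$ edges labelled $P$, starting at $u_t$;
- at the target of its $p$-th edge, for each $s\in[4]$, a $V$-edge $y_{t,p,s}$ followed by an edge labelled $S_s$;
- at its end, a path spelling $t$ in binary with $\lceil\log (N+1)\rceil$ digits, using two further labels.

The edges $y_{t,p,s}$ are the variables, and all other edges are fixed to $1$. The four variables with the same $t$ and $p$ form a *cell* of $t$.

We use two families of test trees, each built on a $P$-path of length $\lambda$. The tree $T_j$ has a path labelled $V,S_s$ at position $p$, where $s$ is the $p$-th letter of $C_j$. The tree $T'_t$ has a single $V$-edge at each position, and ends with the address $t$. These trees can only match at heads. The query is the conjunction of the checks $[T'_t]$ for all $t$, and $[T_i]\,W_c\,[T_j]$ for all $c$ and all $ij\in M_c$. Let $f$ be the resulting function of the variables.

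For a permutation $\varphi$ of $[N]$, let $\nu_\varphi$ be the valuation that writes $C_{\varphi(t)}$ in the memory of each $u_t$, with one true variable per cell. Put $\theta_\varphi=\tau\circ\varphi^{-1}$, and call $\varphi$ *good* if $\theta_\varphi$ is consistent. We have:

$(\star)$ Every satisfying valuation of $f$ has a true variable in each cell. Those with exactly one in each cell are precisely the $\nu_\varphi$ with $\varphi$ good.

Indeed, the checks $[T'_t]$ express the first statement. If each cell has exactly one true variable, then each memory holds one word. All $N$ codewords must occur, so they define a permutation. The remaining checks then say that it is good.

**Claim 4.4.** *A normalized DNNF for $f$ has at least $q^{\gamma N/6}/4^N$ gates.*

*Proof.* Let $\varphi$ be good, and fix a proof tree of $\nu_\varphi$. The *load* of $t$ at a gate $g$ is the number of cells of $t$ whose true variable is in $\mathrm{var}(g)$. Call $t$ *full* at $g$ if its load exceeds $2\lambda/3$.

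Take a lowest gate of the proof tree at which more than $N/2$ indices are full. It is an $\wedge$-gate. At one of its two inputs, at least $N/4$ indices have load at least $\lambda/3$. Call this input $g(\varphi)$. At most $N/2$ indices are full at $g(\varphi)$. We can thus choose $I\subseteq[N]$ with $N/4\le|I|\le N/2$ such that the load is at least $\lambda/3$ on $I$ and at most $2\lambda/3$ outside $I$.

Let $\varphi'$ be any good permutation with $g(\varphi')=g(\varphi)=g$. By the exchange property, both ways of combining $\nu_\varphi$ and $\nu_{\varphi'}$ at $g$ satisfy $f$. Together, the two combinations have two true variables per cell, so by $(\star)$ each has exactly one.

This has two consequences. First, $\varphi$ and $\varphi'$ have the same loads at $g$. Second, the combination that follows $\nu_\varphi$ on $\mathrm{var}(g)$ and $\nu_{\varphi'}$ elsewhere is $\nu_\psi$ for a good $\psi$. Since any $\lambda/3$ positions determine a codeword, $\psi$ agrees with $\varphi$ on $I$ and with $\varphi'$ outside $I$.

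It follows that $J:=\varphi(I)=\psi(I)=\varphi'(I)$. For every edge $ij\in M_c$ with $i\in J$ and $j\notin J$, we get
$$\theta_\varphi(i)_c=\theta_\psi(i)_c=\theta_\psi(j)_c=\theta_{\varphi'}(j)_c .$$
So $\theta_{\varphi'}$ gives the same signal as $\theta_\varphi$ to every edge leaving $J$, and there are at least $\gamma N/6$ such edges. One gate therefore accounts for at most $q^{3N/2-\gamma N/6}$ maps $\theta_{\varphi'}$. By the choice of $\tau$, there are at least $q^{3N/2}/4^N$ such maps in all. ∎

When $q$ tends to infinity, the claim gives a lower bound of $2^{\Omega(N\log q)}$. It remains to choose the parameters.

If $w\le\log^2n$, take $q=\lfloor\log N\rfloor$ and the delay switchboard, and apply Lemma 4.2. The instance is a polytree.

If $w>\log^2n$, take $q=\lfloor\min(w/5,N^{1/3})\rfloor$ and the hub switchboard, and apply Fact 2.4. Deleting the at most $4q$ hubs leaves a forest, so the treewidth is at most $4q+1\le w$.

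In both cases the total size is $O(N\log N)$, so we can take $N=\Theta(n/\log n)$. In both cases we then have $\log q=\Omega(\log(w\log n))$, which proves the theorem. ∎

## 5. Deterministic DNNF Lower Bounds

A nondeterministic circuit can guess one signal for each check. A deterministic circuit must in effect account for the whole set of available signals. With $\Theta(\log n)$ signals per check, this uses up the logarithmic saving.

**Theorem 5.1.** *For all large $n$, there are an unlabelled 2WP $G$ and an unlabelled polytree $H$, with $\|G\|+\|H\|\le n$, such that every d-DNNF for $\mathsf{Prov}^G_H$ has size $2^{\Omega(n)}$.*

*Proof.* Let $N$ be a power of two, let $L=\Theta(\log N)$ be even, and put $m=NL$. Take matchings $M_1,M_2,M_3$ on $[N]$ and $M_4,M_5,M_6$ on $[L]$ from Fact 2.1. Their Cartesian product $\Gamma$ has vertex set $[N]\times[L]$ and $3m$ edges. We colour these edges by $c\in[6]$ and group them into $O(N)$ *blocks*:

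- for $c\le3$ and $ij\in M_c$, the block $(c,i,j)$ consists of the edges $(i,\alpha)(j,\alpha)$ with $\alpha\in[L]$;
- for $c\ge4$ and $i\in[N]$, the block $(c,i,i)$ consists of the edges $(i,\alpha)(i,\beta)$ with $\alpha\beta\in M_c$.

Each colour is a perfect matching of $\Gamma$.

The variance of the indicator of a vertex set $A$ is at most its mean variance within rows plus its mean variance within columns. Applying Fact 2.1 to each row and column, we find that at least $\gamma|A|(m-|A|)/m$ edges leave $A$. This is at least $\gamma m/5$ when $m/3\le|A|\le2m/3$.

Let $b=\lceil90/\gamma\rceil$. An *assignment* $x$ gives each vertex $v$ six vectors $x(v)_1,\dots,x(v)_6\in\mathbb F_2^b$. For an edge $e=vv'$ of colour $c$, put $z_e=\langle x(v)_c,x(v')_c\rangle\in\mathbb F_2$. Let $f(x)=1$ if every block contains an edge with $z_e=1$, and $f(x)=0$ otherwise.

*Realizing $f$.* Take a head $(\alpha,a)$ for each $\alpha\in[L]$ and $a\in(\mathbb F_2^b)^6$. Its memory is a complete binary tree with $N$ leaves, whose edges are labelled by address bits. Below leaf $i$ there is a $V$-edge $y_{(i,\alpha),a}$, and these edges are the variables. Let $T_i$ be the directed path spelling the address of $i$ followed by $V$. It can only match at heads.

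The signals are the $q=2^bL$ elements of $[L]\times\mathbb F_2^b$. Let $\pi_c$ be the identity on $[L]$ for $c\le3$, and the involution given by $M_c$ for $c\ge4$. Set
$$\mathrm{Out}_c(\alpha,a)=\{(\alpha,a_c)\},\qquad \mathrm{In}_c(\alpha,a)=\{(\pi_c(\alpha),r):\langle r,a_c\rangle=1\}.$$
These sets have bounded size, and we use the delay switchboard. The query is the conjunction of the checks $[T_i]\,W_c\,[T_j]$ over all blocks $(c,i,j)$.

Encode an assignment $x$ by the valuation whose true variables are the $y_{v,x(v)}$. On this valuation, a check holds iff its block has an edge with $z_e=1$. So the provenance equals $f(x)$.

The instance has $O(L(N+q))=O(m)$ edges, and the query has $O(N(q+\log N))=O(m)$ edges. By Lemma 4.2, it suffices to show that a normalized d-DNNF for this provenance has at least $2^m$ gates. Suppose that it has $s$ gates.

*A partition into rectangles.* Let $f(x)=1$, and consider the unique proof tree of its encoding. Give each gate $g$ a weight equal to the number of true variables in $\mathrm{var}(g)$. The gates of the proof tree with weight above $2m/3$ form a path. This path ends at an $\wedge$-gate $g$, with inputs $g_1$ and $g_2$. Put $A_i=\{v: y_{v,x(v)}\in\mathrm{var}(g_i)\}$.

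Classifying $x$ by $(g,A_1,A_2)$ partitions $f^{-1}(1)$ into at most $3^ms$ classes. Consider one class. The larger of its two sets, say $A_1$, has size between $m/3$ and $2m/3$.

Let $x$ and $x'$ belong to the class. Exchanging their proof trees at $g_1$ gives a proof tree for the assignment that follows $x$ on $A_1$ and $x'$ elsewhere. This proof tree passes through $g$ with the same sets $A_1$ and $A_2$, so the new assignment is in the same class. Each class is therefore a rectangle with respect to $A_1$ and its complement.

*Discrepancy.* Choose $x$ uniformly, and let $\chi=\prod_e(-1)^{z_e}$. Different edges use different vectors, so the $z_e$ are independent. They satisfy $\mathbb E[(-1)^{z_e}]=2^{-b}$ and $\Pr[z_e=0]\ge1/2$.

The expectation $\mathbb E[f\chi]$ is a product over the blocks. A block with $h$ edges contributes $2^{-bh}-\Pr[z_e=0]^h$, whose absolute value is at least $2^{-h}-4^{-h}\ge4^{-h}$. Hence
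$$|\mathbb E[f\chi]|\ge4^{-3m}.$$

Now let $R$ be a class, and let $d\ge\gamma m/5$ be the number of edges leaving its set $A_1$. Fix the vectors on all other edges. Then $R$ becomes a rectangle in $\mathbb F_2^{bd}\times\mathbb F_2^{bd}$, and $\chi$ becomes, up to sign, the inner product character. By Lindsey's lemma [CG88], this character has correlation at most $2^{-bd/2}$ with the indicator of any rectangle. Averaging over the fixed vectors gives $|\mathbb E[\mathbf 1_R\,\chi]|\le2^{-b\gamma m/10}\le 2^{-9m}$.

The classes partition $f^{-1}(1)$, so $4^{-3m}\le3^ms\,2^{-9m}$. Thus $s\ge2^m$. Choosing $N$ so that $m=\Theta(n)$ concludes the proof. ∎

## 6. Consequences

**Completing the Classification.** One more simple construction completes the table.

**Corollary 6.1.** *Over a fixed signature, the bounds of Table 1 hold.*

*Proof.* The upper bounds are Proposition 3.4, Theorem 3.1, and the trivial bound $2^{O(n)}$. Theorem 4.1, with $w=1$ and $w=n$, gives the lower bounds for 2WP and PT queries on PT, DAG and All.

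Take a monotone 2-CNF with $m$ clauses as in Fact 2.2. By [AvBGM25, Claim 3.6 and Lemma 3.8], it is represented by a labelled DWT or 2WP query on a DWT instance, with total size $O(m\log m)$. By [AvBGM25, Claim 3.4], it is represented by a labelled 1WP query on a general instance, with total size $O(m)$.

Only labelled DWT queries on DAGs remain. The instance has a directed $U$-path $c_1,\dots,c_m$, a variable edge $a_i\xrightarrow{R}b_i$ for each variable $X_i$, and a fixed edge $c_j\xrightarrow{R}a_i$ whenever $X_i$ occurs in clause $j$. The query is a $U$-path on $m$ vertices, with a path of two $R$-edges leaving each vertex. Its provenance represents the formula, and the total size is $O(m)$. ∎

**Subexponential Approximation.** Write $|\pi|$ for the encoding length of the rational edge probabilities.

**Corollary 6.2.** *In each case of Theorem 3.1 and Proposition 3.4, let $B$ be the stated time bound. The probability that $G$ has a match can be approximated within a factor $1\pm\epsilon$, with success probability $3/4$, in time $\mathrm{poly}(B,|\pi|,1/\epsilon)$.*

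*Proof.* The provenance is a union of at most $B$ events, each given by a d-DNNF. For such an event we can test membership and compute its probability in polynomial time. We can also sample from it, by conditioning on one variable at a time. The Karp–Luby algorithm for unions of events [KLM89] therefore applies. ∎

**Optimality of the Hypotheses.** The signature must be fixed. With one label per clause, the encoding of [AvBGM25, Claim 3.6] has linear size, and Fact 2.2 gives a bound of $2^{\Omega(n)}$ on downward trees. The restriction to tree queries cannot be relaxed to bounded treewidth either.

**Proposition 6.3.** *There are unlabelled connected queries and instances, both of treewidth at most two, whose provenance requires DNNFs of size $2^{\Omega(n)}$.*

*Proof.* We use the monotone expanders of Bourgain and Yehudayoff [BY13]. For some constant $\eta>0$ and all large $m$, there is a bounded number of strictly increasing partial maps $\psi$ on $[m]$ such that $|\bigcup_\psi\psi(A)|\ge(1+\eta)|A|$ whenever $|A|\le m/2$.

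Add the identity to these maps, and form the conjunction of all clauses $X_i\vee Y_{\psi(i)}$. Its graph has bounded degree, and contracting the identity edges gives an expander. So Fact 2.2 applies.

The instance has a directed $A$-path $a_1,\dots,a_m$, a directed $B$-path $b_1,\dots,b_m$, and a vertex $\rho$. Join each $a_i$ to $\rho$ by a variable $R$-edge $X_i$ and by a fixed directed path of two $R$-edges. Join $\rho$ to each $b_j$ in the same way, with variable $Y_j$. Then there is a directed $R$-walk of length three from $a_i$ to $b_j$ iff $X_i\vee Y_j$ holds. Deleting $\rho$ leaves a forest, so the treewidth is at most two.

For each $\psi$, the query has a copy of the $A$-path and of the $B$-path. Whenever $\psi(i)$ is defined, a path of three $R$-edges goes from position $i$ of the first to position $\psi(i)$ of the second. Since $\psi$ is increasing, these paths do not cross, and this graph has treewidth at most two. Identifying the first vertices of all the $A$-paths makes the query connected and preserves this bound.

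The provenance represents the formula, and the total size is $O(m)$. Fact 2.4 removes the labels by subdividing edges, which keeps the treewidth at most two. ∎

## 7. Conclusions and Future Work

For tree queries over a fixed signature, we determined worst-case DNNF provenance size as a function of instance treewidth, up to constant factors in the exponent. On tree and planar instances this size is subexponential, and so is the time needed for approximation. Deterministic DNNFs remain strongly exponential already on polytrees.

Several questions are left open. Our lower bounds concern circuit size, so they do not exclude faster approximation by other methods, or a subexponential exact algorithm on polytrees. We have not determined the d-DNNF size on downward trees, where the disjunction over root images in Proposition 3.4 need not be deterministic. We also do not know whether the planar bound extends to all proper minor-closed classes, or what the rate is for queries of treewidth two on polytrees.

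## References

- [ABS16] A. Amarilli, P. Bourhis, P. Senellart. Tractable lineages on treelike instances: limits and extensions. PODS 2016.
- [ACMS20] A. Amarilli, F. Capelli, M. Monet, P. Senellart. Connecting knowledge compilation classes and width parameters. *Theory Comput. Syst.* 64, 2020.
- [AMS17] A. Amarilli, M. Monet, P. Senellart. Conjunctive queries on probabilistic graphs: combined complexity. PODS 2017.
- [AvBGM25] A. Amarilli, T. van Bremen, O. Gaspard, K. S. Meel. Approximating queries on probabilistic graphs. *Log. Methods Comput. Sci.* 21(4), 2025. arXiv:2309.13287.
- [Bak94] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
- [BCMS16] S. Bova, F. Capelli, S. Mengel, F. Slivovsky. Knowledge compilation meets communication complexity. IJCAI 2016.
- [BNZ16] H. L. Bodlaender, J. Nederlof, T. C. van der Zanden. Subexponential time algorithms for embedding H-minor free graphs. ICALP 2016.
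- [BY13] J. Bourgain, A. Yehudayoff. Expansion in $\mathrm{SL}_2(\mathbb R)$ and monotone expanders. *Geom. Funct. Anal.* 23, 2013.
- [CG88] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.* 17, 1988.
- [dCM20] A. de Colnet, S. Mengel. Lower bounds for approximate knowledge compilation. IJCAI 2020.
- [DM02] A. Darwiche, P. Marquis. A knowledge compilation map. *J. Artif. Intell. Res.* 17, 2002.
- [Epp00] D. Eppstein. Diameter and treewidth in minor-closed graph families. *Algorithmica* 27, 2000.
- [Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.* 195, 2008.
- [GM09] M. Grohe, D. Marx. On tree width, bramble size, and expansion. *J. Combin. Theory Ser. B* 99, 2009.
- [JS82] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.
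- [KLM89] R. M. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.
- [Lin26] New compilation lower bounds for lineages. Preprint, arXiv:2612.18629, 2026.
- [MdC26] K. S. Meel, A. de Colnet. #CFG and #DNNF admit FPRAS. SODA 2026. arXiv:2406.18224.
- [Neg26] d-DNNF is not polynomially closed under negation. Preprint, arXiv:2612.32138, 2026.
- [RS95] N. Robertson, P. D. Seymour. Graph minors XIII: the disjoint paths problem. *J. Combin. Theory Ser. B* 63, 1995.
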